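# Exact Distributed Training of Dual Linear SVM in a Dimension-Free Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee & Roth (2015) proved that the dual of the hinge-loss support vector machine (SVM) can be solved to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds, each of which sums one vector over $K$ machines. The constant in this bound involves a Hoffman-type condition number and can be arbitrarily large. We give a deterministic algorithm with the same communication per round that stops at an *exact* optimum on every data set. Its round count is governed by how many instances lie near the margin, and involves neither $\epsilon$, nor the dimension, nor a Hoffman constant. For $l$ independent, evenly split instances with norm at most $R$ and bounded density at the margin, the expected count is $O(R^2/\lambda+K+\sqrt K\log^2 l)$, where $\lambda$ is the regularization weight. The leading term is optimal up to a constant among protocols based on inner products. When the instance lengths are random, we also obtain an explicit dimension-free linear rate for the original method.

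## 1. Introduction

When training data are spread over many machines, the number of communication rounds largely determines the cost of learning. We study this number for linear SVM with the hinge loss (L1-SVM). Given instances $(x_i,y_i)\in\mathbf R^n\times\{-1,1\}$, $i=1,\dots,l$, and $C>0$, put $z_i=y_ix_i$. The primal problem is

$$\min_{w\in\mathbf R^n}\ f^P(w)\equiv\frac12\|w\|^2+C\sum_{i=1}^l\max(0,1-z_i^Tw).\tag{1}$$

With $Q_{i,j}=z_i^Tz_j$ and $e$ the all-ones vector, its dual is

$$\min_{\alpha\in\Omega}\ f(\alpha)\equiv\frac12\alpha^TQ\alpha-e^T\alpha,\qquad \Omega=[0,C]^l.\tag{2}$$

Machine $k$ holds the instances indexed by $J_k$, where the nonempty sets $J_1,\dots,J_K$ partition $\{1,\dots,l\}$. A *round* is one *allreduce* of a vector in $\mathbf R^n$ and $O(1)$ scalars.

Although (2) is not strongly convex, Lee & Roth (2015, Theorem 2.2 and Corollary 2.3) showed that their method, BQO, converges linearly from any feasible point. Their proof uses the error bound of Wang & Lin (2014), whose constant deteriorates when instances are nearly dependent. Other known guarantees avoid this constant, but grow polynomially in $1/\epsilon$, $n$ or $l$.

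We replace linear convergence by finite termination with an explicit bound.

- **Every data set.** Our algorithm returns exact solutions of (1) and (2) within $28\chi+O(K^{1/4}\sqrt\chi\log l)$ rounds (Theorem 2.3). The number $\chi$, defined in (3), counts instances near the margin. The algorithm does not need to know it.
- **Random data.** Suppose the instances are independent and evenly split, and have density at most $\phi$ at the margin. Write $\lambda=1/(Cl)$ and $\kappa=\max\{1,\phi R^2/\lambda\}$. Then $\mathbb E\chi=O(\kappa+K)$ in every dimension (Corollary 2.5). For fixed $\kappa$ and $K$, the exact solution thus takes $O(\log l)$ rounds in expectation.
- **Optimality.** On such data, protocols based on inner products need $\Omega(\kappa)$ rounds (Theorem 4.1).
- **The original method.** For arbitrary directions and random lengths, BQO itself has a linear rate polynomial in $K$ and $\kappa$, with no further dependence on $l$ or $n$ (Theorem 2.6).

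As in the analysis of Lee & Roth, we use real arithmetic and solve local quadratic programs exactly. We do not treat the squared hinge loss, whose dual is strongly convex.

Section 2 gives the algorithm and the upper bounds, and Section 3 compares them with earlier work. The lower bound is in Section 4 and closing remarks are in Section 5.

## 2. Distributed Optimization with Finite Termination

We first fix notation. We assume $l\ge2$ and $0<\|z_i\|\le R$, since a zero instance has $\alpha_i=C$ and can be dropped. Let

$$\rho=CR,\qquad w(\alpha)=\sum_i\alpha_iz_i,\qquad \|d\|_A^2=d^TAd.$$

Fix an optimum $\alpha^*$ of (2). Then $w^*=w(\alpha^*)$ is the unique optimum of (1). Write $G(\alpha)=f(\alpha)-f(\alpha^*)$.

Let $\tilde Q$ keep the entries of $Q$ whose two indices lie on the same machine, and set the others to zero. Put $B=K\tilde Q$. The Cauchy–Schwarz inequality gives $Q\preceq B$.

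The distance from $w^*$ to the hyperplane $\{w:z_i^Tw=1\}$ is $r_i=|z_i^Tw^*-1|/\|z_i\|$. For an index set $J$, let $N_J(u)=|\{i\in J:r_i\le u\}|$, and define

$$\chi_J=\max\Big\{1,\ \max_{j=1,2,\dots}\frac{N_J(j\rho)}{j}\Big\},\qquad \chi=\Big(K\sum_{k=1}^K\chi_{J_k}^2\Big)^{1/2}.\tag{3}$$

Thus $\chi_J$ measures how many hyperplanes are met per distance $\rho$ from $w^*$. We will use

$$K\le\sum_k\chi_{J_k}\le\chi,\qquad \max_k\chi_{J_k}\le\chi/\sqrt K.\tag{4}$$

### 2.1. Algorithm

The algorithm locates $w^*$ to within distance $\rho$. This decides all but $O(\chi)$ dual variables, and the remaining ones are computed directly.

**Locating the solution:** We use the accelerated block-diagonal iteration of Ma et al. (2017), in the form of Tseng (2008). The procedure $\mathrm{ACC}(\alpha,t)$ starts from $\alpha^0=\zeta^0=\alpha$. For $j=0,\dots,t-1$ and $\theta_j=2/(j+2)$, it computes

$$\begin{aligned}\bar\alpha^j&=(1-\theta_j)\alpha^j+\theta_j\zeta^j,\\ \zeta^{j+1}&\in\arg\min_{\zeta\in\Omega}\ \nabla f(\bar\alpha^j)^T\zeta+\frac{\theta_j}{2}\|\zeta-\zeta^j\|_B^2,\\ \alpha^{j+1}&=(1-\theta_j)\alpha^j+\theta_j\zeta^{j+1},\end{aligned}\tag{5}$$

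and it returns $\alpha^t$. One round provides $w(\bar\alpha^j)$. Since $\nabla_if(\alpha)=z_i^Tw(\alpha)-1$, the minimization then splits into $K$ local problems.

**Solving the reduced problem:** Given an estimate $w$, each machine finds its part of

$$A=\{i:|z_i^Tw-1|\le\rho\|z_i\|\},\qquad V=\{i:z_i^Tw-1<-\rho\|z_i\|\}.\tag{6}$$

One round provides $|A|$ and $v=C\sum_{i\in V}z_i$. The instances in $A$ can then be sent one per round, with an accompanying scalar naming the next index. Every machine applies the same deterministic solver to

$$\min_{\alpha_A\in[0,C]^A}\ \frac12\Big\|v+\sum_{i\in A}\alpha_iz_i\Big\|^2-\sum_{i\in A}\alpha_i.\tag{7}$$

Extend its solution to $\hat\alpha$ by the value $C$ on $V$ and $0$ elsewhere. Every machine knows $\hat w=w(\hat\alpha)$. By the optimality conditions of (2), $\hat\alpha$ is optimal if and only if

$$z_i^T\hat w\le1\quad(i\in V),\qquad z_i^T\hat w\ge1\quad(i\notin A\cup V).\tag{8}$$

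Checking (8) takes one round.

> **Algorithm 1** Exact distributed solution of (2)
>
> 1. Set $\alpha\leftarrow0$.
> 2. For $h=K,2K,4K,\dots$:
>    - 2.1. Repeat $1+\lceil2\log_2l\rceil$ times: $\alpha\leftarrow\mathrm{ACC}\big(\alpha,\lceil(32\sqrt K\,h)^{1/2}\rceil\big)$.
>    - 2.2. Set $\alpha\leftarrow\mathrm{ACC}(\alpha,5h)$.
>    - 2.3. Compute $w=w(\alpha)$, the sets (6), $|A|$ and $v$.
>    - 2.4. If $|A|\le2h$, send the instances in $A$ and solve (7). If (8) then holds, return $(\hat\alpha,\hat w)$.

### 2.2. Convergence Analysis

Our substitute for the error bound is a growth inequality with an additive term. Because of that term, it needs no assumption about linear dependence among the instances. For $\alpha\in\Omega$, write

$$p_i=\|z_i\|\,|\alpha_i-\alpha_i^*|\le\rho.$$

**Lemma 2.1** *Every $\alpha\in\Omega$ satisfies*

$$G(\alpha)=\frac12\|w(\alpha)-w^*\|^2+\sum_ir_ip_i,\tag{9}$$

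$$\|\alpha-\alpha^*\|_B^2\le2\chi^2\rho^2+8\sqrt K\,\chi\,G(\alpha).\tag{10}$$

**Proof:** Let $d=\alpha-\alpha^*$. Then $G(\alpha)=\frac12\|d\|_Q^2+\sum_i(z_i^Tw^*-1)d_i$. Each summand is nonnegative because $\alpha^*$ is optimal over a box, so it equals $r_ip_i$. This proves (9).

Put $G_k=\sum_{i\in J_k}r_ip_i$, so that $\sum_kG_k\le G(\alpha)$. For $u>0$, (3) gives $N_{J_k}(u)\le\chi_{J_k}(1+u/\rho)$. Separating the indices with $r_i\le u$ from the others,

$$\sum_{i\in J_k}p_i\le\chi_{J_k}(\rho+u)+G_k/u.$$

The infimum of the right side over $u$ is $\chi_{J_k}\rho+2\sqrt{\chi_{J_k}G_k}$. Hence

$$\|d\|_B^2\le K\sum_k\Big(\sum_{i\in J_k}p_i\Big)^2\le K\sum_k\big(2\chi_{J_k}^2\rho^2+8\chi_{J_k}G_k\big).$$

Now (3) and (4) give (10). ■

The next bound is standard (Tseng, 2008; Ma et al., 2017). We include the proof because $B$ may be singular.

**Lemma 2.2** *For $\alpha\in\Omega$ and $t\ge1$, $G(\mathrm{ACC}(\alpha,t))\le2\|\alpha-\alpha^*\|_B^2/t^2$.*

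**Proof:** Let $\ell\le f$ be the linearization of $f$ at $\bar\alpha^j$, and let $D_j=\|\zeta^j-\alpha^*\|_B^2$. Since $\alpha^{j+1}-\bar\alpha^j=\theta_j(\zeta^{j+1}-\zeta^j)$ and $Q\preceq B$,

$$f(\alpha^{j+1})\le(1-\theta_j)\ell(\alpha^j)+\theta_j\Big[\ell(\zeta^{j+1})+\frac{\theta_j}2\|\zeta^{j+1}-\zeta^j\|_B^2\Big].$$

The point $\zeta^{j+1}$ minimizes a quadratic with Hessian $\theta_jB$ over $\Omega$. Hence the bracket is at most $\ell(\alpha^*)+\frac{\theta_j}2(D_j-D_{j+1})$, and

$$\frac{G(\alpha^{j+1})}{\theta_j^2}\le\frac{1-\theta_j}{\theta_j^2}G(\alpha^j)+\frac{D_j-D_{j+1}}2.$$

We have $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ for $j\ge1$. Summing gives $G(\alpha^t)\le\theta_{t-1}^2D_0/2\le2D_0/t^2$. ■

**Theorem 2.3** *For every data set and every partition, Algorithm 1 returns exact optima of (1) and (2) after at most*

$$28\chi+O\big(K^{1/4}\sqrt\chi\,\log l\big)$$

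*rounds. The hidden constant is absolute.*

**Proof:** By (8), any returned pair is optimal. We show that a pass with $h\ge\chi$ returns.

Every feasible point satisfies $\|\alpha-\alpha^*\|_B^2\le K\rho^2l^2$. Since $h\ge K$, Lemma 2.2 gives $G\le\rho^2l^2/16$ after the first call in step 2.1. By (10) and Lemma 2.2, each later call changes the gap from $G$ to at most

$$\frac{2\,(2h^2\rho^2+8\sqrt K\,hG)}{32\sqrt K\,h}=\frac G2+\frac{h\rho^2}{8\sqrt K}.$$

At the end of step 2.1 we therefore have

$$G\le\frac{\rho^2}{16}+\frac{h\rho^2}{4\sqrt K}\le\frac{h\rho^2}{2\sqrt K}.$$

Then (10) gives $\|\alpha-\alpha^*\|_B^2\le6h^2\rho^2$. After step 2.2, $G\le12\rho^2/25$, and (9) gives $\|w-w^*\|\le\rho$.

For $i\notin A$, it follows that $z_i^Tw^*-1$ is nonzero and has the sign of $z_i^Tw-1$. So $\alpha^*$ equals $C$ on $V$ and $0$ outside $A\cup V$. Problem (7) thus minimizes $f$ over a face of $\Omega$ that contains $\alpha^*$, and $\hat\alpha$ is optimal. For $i\in A$ we have $r_i\le2\rho$, so

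$$|A|\le\sum_kN_{J_k}(2\rho)\le2\chi\le2h.$$

Hence the pass returns.

A pass uses at most $7h+O(K^{1/4}\sqrt h\log l)$ rounds. Since $\chi\ge K$, the last value of $h$ is below $2\chi$. Summing the two geometric series proves the bound. ■

In the worst case $\chi$ can be of order $l$ or more. We now show that it is small for random data.

**Assumption 1** *The vectors $z_1,\dots,z_l$ are independent, $0<\|z_i\|\le R$, and for all $i$, $w\in\mathbf R^n$ and $u>0$,*

$$\Pr\big(|z_i^Tw-1|\le u\|z_i\|\big)\le2\phi Ru.$$

Different instances, and hence different machines, may have different distributions. We write $\kappa=\max\{1,\phi ClR^2\}$, as in the introduction.

The constant $\phi$ need not grow with $n$. Suppose that, for every $w\ne0$, $x_i^Tw$ has a symmetric unimodal density. This holds for symmetric log-concave densities and for the uniform distribution on a centered sphere with $n\ge3$. The density of $x_i^Tw$ is then at most $1$ outside $(-1/2,1/2)$, so $\Pr\big(\big||x_i^Tw|-1\big|\le u\big)\le4u$. Thus $\phi=2$ works, however $y_i$ depends on $x_i$.

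A second sufficient condition allows adversarial directions and labels.

**Assumption 2** *The directions $a_i=z_i/\|z_i\|$ are fixed. The lengths $\|z_i\|\le R$ are independent, and each $\ln\|z_i\|$ has density at most $\phi$.*

Here $b_i=1/\|z_i\|$ has density at most $\phi R$. The event in Assumption 1 is $|a_i^Tw-b_i|\le u$, so Assumption 2 implies Assumption 1. For $\phi>1$, any data set satisfies Assumption 2 once each instance is multiplied by an independent uniform factor from $[1-1/\phi,1]$.

The difficulty in bounding $\chi$ is that $w^*$ depends on all the instances, and a union bound over $w$ would bring in the dimension. We delete small groups of instances instead.

**Lemma 2.4** *Under Assumption 1, let $J$ be a fixed index set and $\kappa_J=\phi CR^2|J|$. Then $\mathbb E\chi_J^2\le2\max\{6,32\kappa_J\}^2$.*

**Proof:** Let $w_{-I}$ solve (1) with the instances in $I$ deleted, and let $L_I$ be the deleted part of the objective. Both objectives are $1$-strongly convex, and $L_I$ is $|I|\rho$-Lipschitz. Adding the two strong convexity inequalities gives

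$$\|w^*-w_{-I}\|^2\le L_I(w_{-I})-L_I(w^*)\le|I|\rho\,\|w^*-w_{-I}\|.$$

So $\|w^*-w_{-I}\|\le|I|\rho$.

Fix $j\ge1$ and $I\subseteq J$ with $|I|=3j$. If $r_i\le j\rho$ for every $i\in I$, then all these hyperplanes pass within $4j\rho$ of $w_{-I}$. That point is independent of the instances in $I$. By Assumption 1, this event has probability at most $(8j\phi CR^2)^{3j}$.

Now count the ordered $3j$-tuples of distinct indices in $J$ that all satisfy $r_i\le j\rho$. The expected count is at most $(8j\kappa_J)^{3j}$. If $N_J(j\rho)>\Lambda j$ with $\Lambda\ge6$, the count is at least $(\Lambda j/2)^{3j}$. Markov's inequality gives

$$\Pr\big(N_J(j\rho)>\Lambda j\big)\le(16\kappa_J/\Lambda)^{3j}.$$

Let $\Lambda_0=\max\{6,32\kappa_J\}$. For $\Lambda\ge\Lambda_0$, summing over $j$ yields $\Pr(\chi_J>\Lambda)\le\frac17(\Lambda_0/\Lambda)^3$. Therefore

$$\mathbb E\chi_J^2\le\Lambda_0^2+\int_{\Lambda_0}^\infty\frac{2\Lambda}7\Big(\frac{\Lambda_0}\Lambda\Big)^3d\Lambda=\frac97\Lambda_0^2.\qquad■$$

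**Corollary 2.5** *Suppose Assumption 1 holds and $|J_k|\le2l/K$ for all $k$. The expected number of rounds in which Algorithm 1 finds the exact optimum is*

$$O\big(\kappa+K+K^{1/4}\sqrt{\kappa+K}\,\log l\big),$$

*and in particular $O(\kappa+K+\sqrt K\log^2l)$. The constants are absolute.*

**Proof:** We have $\kappa_{J_k}\le2\kappa/K$, so Lemma 2.4 gives $\mathbb E\chi^2\le2\max\{6K,64\kappa\}^2$. Apply Theorem 2.3 and Jensen's inequality. The second form follows from $2ab\le a^2+b^2$. ■

Lemma 2.4 also helps to quantify the theorem of Lee & Roth for their own algorithm. With $H=\tilde Q+\tau I$ and a small $\tau>0$, BQO computes

$$\Delta=\arg\min_{d:\ \alpha^t+d\in\Omega}\ m_t(d)\equiv\nabla f(\alpha^t)^Td+\frac12\|d\|_H^2\tag{11}$$

and sets $\alpha^{t+1}=\alpha^t+\eta_t\Delta$. Exact line search takes the best feasible step. The Armijo rule, with $\sigma,\beta\in(0,1)$ and $\gamma\in[0,1)$, takes the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ such that

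$$f(\alpha^t+\eta\Delta)-f(\alpha^t)\le\eta\sigma\big(\nabla f(\alpha^t)^T\Delta+\gamma\|\Delta\|_H^2\big).\tag{12}$$

Put $c_0=1$ for the first rule and $c_0=\beta\sigma(1-\sigma)(1-\gamma)$ for the second.

**Theorem 2.6** *Suppose Assumption 2 holds and $\|z_i\|^2\ge\tau$ for all $i$. Let $s=|\{i:r_i=0\}|$. Then $\mathbb Es\le\kappa$, and $s\le n$ almost surely. For $\delta\in(0,1)$, put*

$$L=15\kappa/\delta,\qquad\Gamma=400(s+1)L(1+\ln L).$$

*With probability at least $1-\delta$, BQO satisfies*

$$G(\alpha^{t+1})\le\Big(1-\frac{c_0}{4K\Gamma}\Big)G(\alpha^t)$$

*simultaneously for all partitions, all feasible starting points and all $t\ge0$.*

The proof is in the supplementary materials. For any fixed failure probability, BQO therefore reduces the gap by a factor $\epsilon$ in $O(K\kappa^2\log(2\kappa)\log(1/\epsilon))$ rounds. We do not claim that the exponent $2$ is tight.

Some hypothesis on the data is necessary here. Take $n=1$, $C=1$, and the instances $z_1=1$ and $z_2=1+\theta$ on different machines. The optimum is $(1,0)$. At $\alpha=(0,1/(1+\theta))$ the gap is $\theta/(1+\theta)$ and the gradient is $(0,\theta)$. BQO moves only $\alpha_2$, so this step removes at most a fraction $\theta/2$ of the gap.

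### 2.3. Practical Issues

Algorithm 1 needs no knowledge of $\chi$ or $\phi$. Unlike BQO, it transmits some raw instances, and a machine must hold fewer than $4\chi$ of them to solve (7).

Alternating its rounds with those of BQO at most doubles the cost of each. The combined method keeps the $O(\log(1/\epsilon))$ guarantee of Lee & Roth on every data set, and it also terminates within twice the bound of Theorem 2.3.

Corollary 2.5 is informative when $\phi CR^2\ll1$. For example, fixed $\phi$, $R$ and $K$ with $\lambda=l^{-1/2}$ give $O(\sqrt l)$ rounds. When $\phi CR^2$ is of order one, the bound is no better than sending all the data. Section 4 shows that inner-product protocols cannot do better in that case.

## 3. Related Works

Lee & Chang (2020) extended the linear convergence of BQO to a wider class of problems and to inexact local solves. For L1-SVM, results of this kind rest on an error bound or on quadratic growth, $G(\alpha)\ge\frac\mu2\operatorname{dist}(\alpha,\arg\min_\Omega f)^2$. The underlying Hoffman constant can be very large (Ma, Tappenden & Takáč, 2015).

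The ratio $\lambda_{\max}(Q)/\mu$ grows with $l$ even on regular data. Take $n=1$, $z_i=(l+i)/(2l)$ and $C=4/l$. The dual optimum is unique, and $w^*$ tends to the root of $w^3+w^2=4$ in $(1,2)$. So for large $l$ some $i$ has $\alpha_i^*=C$ and $\alpha_{i+2}^*=0$. Changing these two values to $0$ and $Cz_i/z_{i+2}$ preserves $w$ and raises $f$ by at most $C^2/2$. Hence $\mu\le1$, while $\lambda_{\max}(Q)\ge l/4$. Bounds in terms of this ratio are therefore $\Omega(\sqrt l)$ even with acceleration. In contrast, the points $1/z_i$ are at least $1/(2l)$ apart, so $\chi\le17K$. For fixed $K$, Theorem 2.3 gives the exact optimum in $O(\log l)$ rounds.

Without an error bound, DisDCA and CoCoA+ need $O(1/\epsilon)$ rounds (Yang, 2013; Ma et al., 2015), and accelerated CoCoA+ needs $O(1/\sqrt\epsilon)$ (Ma et al., 2017). For the matrix game behind hard-margin SVM, Karmarkar et al. (2026) need $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Cutting-plane and sampling methods reach high accuracy, or exact hard-margin solutions, at a cost polynomial in $n$ (Assadi et al., 2019; Ghadiri et al., 2024). We know of no earlier round bound for the exact solution of (2) that is independent of both the dimension and the Hoffman constant, and polylogarithmic in $l$ for fixed $\lambda$.

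The closest analysis is Section 5 of Shalev-Shwartz & Zhang (2013). They use a weaker, squared form of (9) and the number of instances near the margin to refine the rate of single-machine dual coordinate ascent. We take both ideas from them. When that number grows linearly with the distance, their bound is of order $\epsilon^{-1/2}$.

The rule (6) is safe screening (Ogawa et al., 2013; Zimmert et al., 2015). Gupta (2026) combines screening with linear convergence for the polytope-distance form of SVM. Portnoy & Koenker (1997) solved quantile regression exactly by aggregating the observations of known sign and verifying the solution of the reduced problem. Algorithm 1 is assembled from these known components and restarted acceleration. Our contribution is its round complexity: inequality (10), the dimension-free bound on $\chi$, and the matching lower bound. The deletion estimate that opens the proof of Lemma 2.4 is the stability argument of Bousquet & Elisseeff (2002).

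Random perturbations are known to improve convergence guarantees in other settings (Anagnostides & Sandholm, 2024; Cortild & Cartis, 2026). Our proof of Theorem 2.6 exposes one random length at a time, as isolation lemmas do (Mulmuley et al., 1987; Beier & Vöcking, 2006).

Arjevani & Shamir (2015) proved lower bounds for general local functions under a structural restriction on the iterates. We need a model that also permits sending raw instances. Our argument is in the style of matrix-vector lower bounds (Nemirovsky, 1992).

## 4. A Matching Lower Bound

In each round, an *inner-product protocol* broadcasts one vector $\sum_ic_iz_i$. The coefficients, the decision to stop and the output $\alpha$ may be arbitrary measurable functions of:

- a random seed;
- the inner products between instances on the same machine;
- the inner products of all instances with the vectors broadcast so far.

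Computation and the exchange of these scalars are free. The class contains BQO, CoCoA+, its accelerated version and Algorithm 1. It excludes methods that act on feature coordinates, such as sketching, and we make no claim about those.

**Theorem 4.1** *There is an absolute constant $c_1$ with the following property. Let $K$ be even and divide $l$, let $1/C\ge8$ be an integer, and let $Cl\ge c_1\ln l$. For every inner-product protocol there is a distribution satisfying Assumption 2, with*

$$n=l+1,\quad R=\sqrt2,\quad\phi=2,\quad|J_k|=l/K,\quad\kappa=4Cl,$$

*under which the protocol outputs an optimum of (2) within $\kappa/240-1$ rounds with probability at most $1/l$.*

For these parameters, Corollary 2.5 is thus tight up to a constant factor whenever $\kappa\ge K+\sqrt K\log^2l$.

**Proof:** *Construction.* Split the machines, and hence the instances, into two equal halves. Let $U\in\mathbf R^{l/2\times l/2}$ have independent entries uniform on $[-1/(8l),1/(8l)]$, and put

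$$D=\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.$$

Since $\|U\|\le1/16$, the matrix $I+D$ is positive definite. Choose $u_1,\dots,u_l$ with Gram matrix $I+D$, and a unit vector $u_0$ orthogonal to them. Let the $b_i$ be uniform on $[1,2]$, independent of each other and of $U$. Set

$$z_i=(\theta u_0+u_i)/b_i,\qquad\theta^2=4/(Cl)\le1.$$

For each fixed $U$, Assumption 2 holds with the stated parameters. It suffices to bound the success probability averaged over $U$.

In the variables $t_i=\alpha_i/b_i\in[0,C/b_i]$, the objective is

$$\frac{\theta^2}2(e^Tt)^2+\frac12t^T(I+D)t-b^Tt.$$

Its unique minimizer satisfies

$$t_i=\operatorname{clip}_{[0,C/b_i]}\big(b_i-\omega-(Dt)_i\big),\qquad\omega=\theta^2e^Tt,\tag{13}$$

and $|(Dt)_i|\le C/16$. Let $\omega_0$ be the value of $\omega$ when $U=0$; it depends only on $b$. If $\omega>\omega_0+C/16$, then by (13) no $t_i$ exceeds its value for $U=0$. This gives $\omega\le\omega_0$, a contradiction. The other direction is symmetric, so $|\omega-\omega_0|\le C/16$.

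*Many variables are interior.* Divide $[1,2]$ into $8/C$ cells of length $C/8$. For each half, a cell contains $Cl/16$ of the $b_i$ in expectation. For large $c_1$, the Chernoff and union bounds show that all these counts lie in $[Cl/20,Cl/12]$ with probability at least $1-1/l$. Fix such a $b$, with no $b_i$ on a cell boundary.

If $\omega_0\le1$, then for $U=0$ every index with $b_i\ge1+C$ has $t_i\ge C/2$. There are at least $0.7l$ such indices, so $\omega_0\ge1.4$. If $\omega_0\ge7/4$, then at most $l/3$ indices have $t_i>0$, so $\omega_0\le4/3$. Both cases are contradictory, so $1<\omega_0<7/4$.

The interval $(\omega_0+C/8,\ \omega_0+3C/8)$ therefore lies in $[1,2]$ and contains the interior of a cell. From each half, choose $m=\lceil Cl/20\rceil$ indices with $b_i$ in that cell, and call them the *core*. By (13), every core index has $0<t_i<C/2\le C/b_i$, whatever $U$ is.

*Equations for the core.* Let $W$ be the $m\times m$ core block of $U$. Condition on the other entries of $U$ and on the seed. Write $v=(v_1,v_2)\in\mathbf R^m\times\mathbf R^m$ for the core variables, and $v^*$ for their optimal value.

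The matrix $W$ enters the objective only through $v_1^TWv_2$. For given $v$, the best values of the other variables are therefore a semialgebraic function of $v$ that does not involve $W$. The core derivatives vanish at the optimum, so $v^*$ satisfies

$$Wv_2=g_1(v),\qquad W^Tv_1=g_2(v),\tag{14}$$

for semialgebraic maps $g_1,g_2$ that do not depend on $W$.

*What the protocol learns.* Inner products within a machine do not involve $W$. For a broadcast with coefficients $c$, let $(q_1,q_2)$ be the core part of $(c_i/b_i)_i$. The broadcast reveals at most $Wq_2$ and $W^Tq_1$, and we give both to the protocol. Let $\mathcal S_j^1$ and $\mathcal S_j^2$ be the spans of the first $j$ vectors $q_1$ and $q_2$, respectively, and let $\mathcal S_j=\mathcal S_j^1\times\mathcal S_j^2$. We claim that

$$\Pr(v^*\in\mathcal S_j)=0\qquad\text{whenever }3j\le m.\tag{15}$$

This holds for $j=0$ because $v^*\ne0$. For the induction step, condition on the first $j-1$ answers. They determine $\mathcal S_j$ and an affine space $\mathcal A$ of consistent matrices. Each query is determined by the earlier answers, so the conditional law of $W$ is almost surely uniform on the intersection of $\mathcal A$ with the original cube. In particular, it is absolutely continuous on $\mathcal A$.

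Fix $v\in\mathcal S_j\setminus\mathcal S_{j-1}$, and suppose by symmetry that $v_2\notin\mathcal S_{j-1}^2$. The direction space of $\mathcal A$ contains every $xy^T$ with $x\perp\mathcal S_{j-1}^1$ and $y\perp\mathcal S_{j-1}^2$. So $W\mapsto Wv_2$ has rank at least $m-j+1$ on $\mathcal A$. The solutions $W\in\mathcal A$ of (14), if any, form an affine subspace of at least that codimension.

A semialgebraic set with a base of dimension at most $a$ and fibers of dimension at most $a'$ has dimension at most $a+a'$, and projections do not increase dimension (Bochnak et al., 1998). Hence the matrices in $\mathcal A$ that satisfy (14) for some $v\in\mathcal S_j\setminus\mathcal S_{j-1}$ form a set of dimension at most

$$2j+\dim\mathcal A-(m-j+1)<\dim\mathcal A.$$

This set has conditional probability zero, which proves (15).

Finally, regard the output after $T$ rounds as the coefficient vector of one more broadcast. If the output is optimal, then $v^*\in\mathcal S_{T+1}$. For $T\le\kappa/240-1$ we have $3(T+1)\le m$, so this has probability zero. Only the exceptional event for $b$ remains, and its probability is at most $1/l$. ■

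## 5. Conclusions

With one vector communicated per round, the L1-SVM dual can be solved exactly in a number of rounds controlled by the instances near the margin. For independent, evenly split data with bounded margin density, that number is $O(R^2/\lambda+K+\sqrt K\log^2l)$ in expectation in every dimension. Its leading term is optimal for inner-product protocols. It remains open whether the lower bound extends to all protocols, and what the best exponent of $\kappa$ is for BQO.

## Supplementary Materials

## A. Proof of Theorem 2.6

We show that random lengths remove the additive term in the growth inequality. We then turn the resulting growth bound into a rate.

### A.1. One Instance at a Time

Fix $i$, condition on all the other lengths, and write $b=1/\|z_i\|$. Its density is at most $\phi R$, and $\phi R\rho\le\kappa/l$. For $t\in\mathbf R$, define

$$F(t)=\min_{\alpha_j\in[0,C],\ j\ne i}\ \frac12\Big\|ta_i+\sum_{j\ne i}\alpha_jz_j\Big\|^2-\sum_{j\ne i}\alpha_j.$$

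This function is convex and does not depend on $b$. Moreover, $F(t)-t^2/2$ is a minimum of affine functions and is therefore concave. So $F$ is differentiable, and $q=F'$ is nondecreasing and $1$-Lipschitz.

For $\alpha\in\Omega$ and $t=\alpha_i/b$, we have $f(\alpha)\ge F(t)-bt$. The point $t^*=\alpha_i^*/b$ minimizes $F(t)-bt$ over $[0,C/b]\subseteq[0,\rho]$, with value $f(\alpha^*)$. The quadratic obtained by fixing $\alpha_j=\alpha_j^*$ in the definition of $F$ touches $F$ from above at $t^*$. Hence $q(t^*)=a_i^Tw^*$ and $r_i=|q(t^*)-b|$.

**Instances on the margin:** If $r_i=0$, then $b\in[q(0),q(\rho)]$. This interval has length at most $\rho$, so the probability is at most $\kappa/l$. Thus $\mathbb Es\le\kappa$.

Any $n+1$ directions satisfy a fixed nontrivial linear relation. If all of them have $a_j^Tw^*=b_j$, the $b_j$ satisfy the same relation, which has probability zero. So $s\le n$ almost surely.

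**Instances near the margin:** If $0<r_i\le u$, then $t^*$ is an endpoint of $[0,C/b]$. Thus

$$0<q(0)-b\le u\qquad\text{or}\qquad 0<b-q(C/b)\le u.$$

The map $b\mapsto b-q(C/b)$ increases at rate at least $1$, so each case confines $b$ to an interval of length at most $u$. Let $Y_i=\rho/r_i$ if $r_i>0$, and $Y_i=0$ otherwise. Then, for $\Lambda>0$,

$$\Pr(Y_i\ge\Lambda)\le\frac{2\kappa}{l\Lambda}.\tag{16}$$

**Growth in one coordinate:** Let $\nu$ be the image under $q$ of Lebesgue measure on $[0,\rho]$, and put

$$M_i=\sup_{u>0}\frac{\nu([b-u,b+u])}{2u}.$$

The Hardy–Littlewood inequality states that the maximal function of a finite measure $\nu$ on $\mathbf R$ is at least $\Lambda$ on a set of length at most $3\nu(\mathbf R)/\Lambda$. Here $\nu$ does not depend on $b$ and has mass $\rho$, so

$$\Pr(M_i\ge\Lambda)\le\frac{3\kappa}{l\Lambda}.\tag{17}$$

In particular, $M_i$ is almost surely finite.

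Let $t^*<t\le C/b$. Optimality gives $q(t^*)\ge b$, so $q$ maps $[t^*,t]$ into $[b,q(t)]$. Therefore

$$t-t^*\le\nu([b,q(t)])\le2M_i\,(q(t)-b).$$

Integrating from $t^*$ gives $(t-t^*)^2\le4M_i\big(F(t)-bt-f(\alpha^*)\big)$. The case $t<t^*$ is symmetric. Since $p_i=|t-t^*|$,

$$p_i^2\le4M_i\,G(\alpha)\qquad\text{for all }\alpha\in\Omega.\tag{18}$$

### A.2. Global Growth

Let $S=L(1+\ln L)$, and let $(X_i)$ be either $(Y_i)$ or $(M_i)$. By (16) and (17), $\sum_i\Pr(X_i\ge\Lambda)\le3\kappa/\Lambda$. So some $X_i$ reaches $L$ with probability at most $\delta/5$. Also,

$$\mathbb E\sum_{i:X_i\ge1}\min\{X_i,L\}\le3\kappa+\int_1^L\frac{3\kappa}{\Lambda}\,d\Lambda=\frac{\delta S}5.$$

By Markov's inequality, $\sum_{i:X_i\ge1}X_i\le S$ except with probability at most $2\delta/5$.

For $\bar\chi=\chi_{\{1,\dots,l\}}$, Lemma 2.4 gives $\mathbb E\bar\chi\le46\kappa$, so $\Pr(\bar\chi>16S)\le\delta/5$. Altogether, with probability at least $1-\delta$,

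$$\sum_{i:Y_i\ge1}Y_i\le S,\qquad\sum_{i:M_i\ge1}M_i\le S,\qquad s\le\bar\chi\le16S.$$

Assume this event, which does not depend on the partition. Fix $\alpha\in\Omega$, write $G=G(\alpha)$, and split the indices into three groups.

For the indices with $r_i=0$, (18) and the Cauchy–Schwarz inequality give

$$\sum p_i\le2\sqrt{s(s+S)G}\le2\sqrt{17sSG}.$$

For those with $0<r_i\le\rho$, we have $Y_i\ge1$ and $p_i/r_i\le Y_i$. By (9),

$$\sum p_i\le\Big(\sum p_i/r_i\Big)^{1/2}\Big(\sum r_ip_i\Big)^{1/2}\le\sqrt{SG}.$$

Among those with $r_i>\rho$, at most $2\bar\chi u/\rho$ have $r_i\le u$, for any $u>0$. Therefore

$$\sum p_i\le\inf_{u>0}\,(2\bar\chi u+G/u)\le2\sqrt{32SG}.$$

Adding the three bounds,

$$\Big(\sum_{i=1}^lp_i\Big)^2\le3(68s+129)SG\le\Gamma G.$$

Both $\|\alpha-\alpha^*\|_{\tilde Q}^2$ and $\tau\|\alpha-\alpha^*\|^2$ are at most $(\sum_ip_i)^2$, the latter because $\tau\le\|z_i\|^2$. We conclude that

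$$\|\alpha-\alpha^*\|_H^2\le2\Gamma\,G(\alpha)\qquad\text{for all }\alpha\in\Omega.\tag{19}$$

### A.3. The Two Line Searches

Insert the feasible direction $(\alpha^*-\alpha^t)/(2\Gamma)$ into (11). Convexity and (19) give

$$m_t(\Delta)\le-\frac{G(\alpha^t)}{2\Gamma}+\frac{G(\alpha^t)}{4\Gamma}=-\frac{G(\alpha^t)}{4\Gamma}.$$

It remains to show that each step decreases $f$ by at least $-c_0m_t(\Delta)/K$.

The step $1/K$ is feasible, and $Q\preceq KH$ gives $f(\alpha^t+\Delta/K)-f(\alpha^t)\le m_t(\Delta)/K$. Exact line search does at least as well.

For the Armijo rule, put $g=-\nabla f(\alpha^t)^T\Delta\ge-m_t(\Delta)$. Since $\eta=1$ minimizes $m_t(\eta\Delta)$ on $[0,1]$, we have $\|\Delta\|_H^2\le g$. Hence

$$f(\alpha^t+\eta\Delta)-f(\alpha^t)\le-\eta g+\eta^2Kg/2.$$

So (12) holds for every $\eta\le\min\{1,2(1-\sigma)/K\}$, and $\eta_t\ge\beta(1-\sigma)/K$. By (12), the decrease is at least $\eta_t\sigma(1-\gamma)g\ge-c_0m_t(\Delta)/K$. ■
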